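# Compositional tensor trains: separation from ReLU networks and exact recovery of smoothed polynomial layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove one theorem on the expressivity of compositional tensor trains (CTTs) and one on their learnability.

For approximation, take the basis $\{1,t,|t|\}$, width at least $\max(d,3)$ and unrestricted real parameters. In every dimension $d$ and every $L^\tau$ norm, $1\le\tau\le\infty$, some function has error $O(2^{-c\sqrt n})$ by CTTs with $n$ parameters, while its error by ReLU networks decays more slowly than any power of $n$. This answers a question of Eigel, Miranda, Nouy and Sommer in the negative.

For learning, take scalar CTTs with a polynomial basis, width equal to $d\ge3$, and rank between two and an explicit exponential bound. A generic such function determines its layers uniquely. Suppose that the cores are randomly perturbed on a fine rational grid, and that the hidden states at the origin are at most singly exponential. Then, with high probability, a deterministic algorithm recovers the layers exactly in time polynomial in the dimension, basis size, rank, bit length and depth. It uses adaptive high-precision evaluations, including some far outside the unit cube. Uniqueness also yields local linear convergence of layerwise natural gradient descent for almost every target in this class.

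## 1 Introduction

This work concerns compositions of residual layers in tensor-train (TT) format. They were introduced in [2] and developed by Eigel, Miranda, Nouy and Sommer [1], who propose them as a format with the approximation power of deep networks and the algorithms of tensor algebra. We examine both parts of this proposal.

**Approximation spaces.** The approximation spaces of deep networks were studied in [3]. By the encodings in [1], those of fixed-width ReLU networks embed into those of CTTs with basis $\{1,t,|t|\}$. The converse is left open in [1, Remark 3.15]. It is plausible, since ReLU networks approximate products at logarithmic cost [4].

**Recovery of low-rank formats.** A single TT can be recovered from polynomially many evaluations [7, 8], and TTs of fixed rank form a manifold of known dimension [9]. We know of no comparable guarantee for CTTs with several layers. Only the final scalar output is observed, and its polynomial degree is exponential in the depth.

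**Recovery of compositional formats.** Algorithms for functional decomposition [10, 11] start from an expanded polynomial, which here has exponential size. Identifiability is known for generic deep tanh networks [12] and for classes of polynomial networks [13]. Query algorithms with guarantees exist for classes of three-layer ReLU networks [14], input-convex polynomial networks [15] and sums of powers of polynomials [16]. These results rely on neurons with a univariate activation. A TT layer instead couples all its variables through exponentially many monomials.

**Contributions of this paper.**

1. The converse embedding fails for ReLU networks, in every dimension and whatever loss in the exponent is allowed (Theorem 3.2). The CTTs have basis $\{1,t,|t|\}$, rank two and any width at least $\max(d,3)$. As in [1], their parameters are not bounded.
2. With a polynomial basis, the identity lift and the rank condition (3), a generic CTT determines its hidden layers and its output component. No permutation or scaling ambiguity remains (Theorem 4.5).
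3. In the same format, randomly perturbed rational CTTs with bounded hidden states at the origin are recovered exactly, in time polynomial in all size parameters including the depth (Theorem 5.5). The queries need polynomially many correct digits and are not confined to the unit cube.
4. In that format, layerwise natural gradient descent on fixed-rank manifolds converges locally linearly for almost every target (Corollary 5.7).

The first result adapts a dimension count of Shoup and Smolensky [6] to the breakpoints of a network. The others use a property of tensor product bases: near infinity, all later layers act as a power of the product of the outputs of the current layer. The resulting expansion resembles Böttcher's coordinate [17] and the approximate roots of [10]. Analytic continuation was used for identifiability in [12]. Our perturbation model is a discrete version of the one in [14], and the factorization step follows the approach of [18].

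**Structure of the paper.** Section 2 fixes the format and Section 3 treats approximation spaces. Section 4 reconstructs one layer from the behaviour at infinity. Section 5 derives the learning guarantees.

## 2 Tensor formats

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. The reciprocal $1/y$ of a vector is taken coordinatewise, and $F^{(j)}$ is the $j$-th component of a map $F$.

Given a univariate basis $\Phi$, a *layer* of width $p$ and rank $r$ is a map

$$F=\mathrm{Id}+\psi,\qquad \psi(y)=U_1(y_1)\cdots U_p(y_p).\tag{1}$$

The *cores* $U_i$ have sizes $p\times r,\ r\times r,\dots,r\times r,\ r\times1$ and entries in $\operatorname{span}\Phi$. The coefficients of these entries are the *parameters*. Any sum of at most $r$ terms $v\,\varphi_1(y_1)\cdots\varphi_p(y_p)$, with $v\in\mathbb R^p$ and $\varphi_i\in\operatorname{span}\Phi$, is an admissible $\psi$: take diagonal interior cores.

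A scalar CTT with $L$ layers is a function

$$f(x)=F_L^{(1)}\circ F_{L-1}\circ\dots\circ F_1(x,0),\qquad x\in\mathbb R^d,\quad d\le p.\tag{2}$$

The case $p=d$ is the *identity lift*, which is used in the recovery experiments of [1].

## 3 Approximation spaces

Let $X=L^\tau([0,1]^d)$ for $1\le\tau<\infty$ and $X=C([0,1]^d)$ for $\tau=\infty$. Let $E(f,\Sigma)$ be the distance in $X$ from $f$ to $\Sigma$.

The set $\Sigma_n^{\rm CTT}$ consists of CTTs with basis $\{1,t,|t|\}$, fixed width $p$ and at most $n$ parameters. The set $\Sigma_n^{\rm ReLU}$ consists of feedforward ReLU networks with at most $n$ nonzero weights and biases. Their width, depth and skip connections are unrestricted.

Membership in the approximation space $A^\alpha_\omega(X,\Sigma)$ implies $E(f,\Sigma_n)=O(n^{-\alpha})$. Conversely, this estimate with any larger exponent implies membership.

### 3.1 Where ReLU networks fail

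A *breakpoint* of a univariate function is a point near which it is not affine. Deep networks can have exponentially many breakpoints, but their positions satisfy arithmetic constraints.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_J$ be real numbers whose $2^J$ products $\prod_{i\in S}\xi_i$ are linearly independent over $\mathbb Q$. If $(J+1)^n<2^J$, there is $\delta>0$ such that no univariate $g\in\Sigma_n^{\rm ReLU}$ has a breakpoint within $\delta$ of every $\xi_i$.*

*Proof.* Let $w\in\mathbb R^n$ list the parameters of $g$, and let $t$ be a breakpoint. Take the first neuron, in a topological order, whose output is not affine near $t$. Its input is affine and nonconstant near $t$, and vanishes at $t$.

Just to the right of $t$, every earlier neuron acts as the identity or as zero. Summing over paths gives $t=b(w)/a(w)$ with $a(w)\ne0$, where $a,b$ are multi-affine polynomials with coefficients in $\{0,\pm1\}$. There are finitely many such polynomials in $n$ variables.

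For $J$ such pairs $(a_i,b_i)$, the $2^J$ polynomials $\prod_{i\in S}b_i\prod_{i\notin S}a_i$ have degree at most $J$ in each variable. Since $(J+1)^n<2^J$, they satisfy a nontrivial rational linear relation $(\lambda_S)$. Fix one relation for each choice of pairs. Dividing by $\prod_i a_i(w)$ shows that the corresponding breakpoints satisfy

$$\sum_S\lambda_S\prod_{i\in S}t_i=0.$$

Thus all $J$-tuples of breakpoints lie in a finite union of closed sets, none of which contains $\xi$. ∎

### 3.2 Failure of the converse embedding

**Theorem 3.2 (Separation).** *Let $d\ge1$, $p\ge\max(d,3)$ and $1\le\tau\le\infty$. There are $f\in X$ and $c>0$ such that, for all large $n$,*

$$E(f,\Sigma_n^{\rm CTT})\le2^{-c\sqrt n},\qquad E(f,\Sigma_n^{\rm ReLU})\ge2^{-3\sqrt{\log_2n}}.$$

*The upper bound uses layers of rank two. In particular, $A^\alpha_\omega(X,\Sigma^{\rm CTT})\not\subset A^\beta_{\omega'}(X,\Sigma^{\rm ReLU})$ for all $\alpha,\beta>0$ and $0<\omega,\omega'\le\infty$.*

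*Proof.* Our function depends only on $x_1$. Freezing the other inputs of a network does not increase its parameter count. By Fubini's theorem, it suffices to prove the lower bound for $d=1$.

*Construction.* For $k\ge1$ and $M\ge4$, let

$$h_{k,M}(x)=\max\{0,\,1-M\operatorname{dist}(4^k(1+x)^2,\mathbb Z)\}.$$

For each integer $4^k<a<4^{k+1}$, this function has a spike at $\xi_a=2^{-k}\sqrt a-1$. The spike is supported on an interval $I_a$ with $\frac12\le4^kM|I_a|\le1$. There are also two half spikes at the endpoints, so $\|M^{1/\tau}h_{k,M}\|_X\le4$.

Put $k_j=4^j$ and $\varepsilon_j=2^{-\sqrt{k_j}}$. With $M_j$ to be chosen inductively, define

$$f_j=\sum_{i=1}^j\varepsilon_iM_i^{1/\tau}h_{k_i,M_i},\qquad f=\lim_jf_j.$$

Then $\|f-f_j\|_X\le8\varepsilon_{j+1}=8\varepsilon_j^2$.

*Upper bound.* Keep $x$ in $y_1$ and start with $y_3\leftarrow0$. To add $b\,h_{k,M}(x)$ to $y_3$, first perform

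$$y_2\leftarrow1+y_1,\qquad y_2\leftarrow y_2(1+y_1)/4.$$

Next repeat the pair $y_2\leftarrow2y_2-1$, $y_2\leftarrow1-|y_2|$ exactly $2k+3$ times. This is the sawtooth construction of [5], and it gives $y_2=2\operatorname{dist}(4^k(1+x)^2,\mathbb Z)$. Finally perform

$$y_2\leftarrow1-My_2/2,\qquad y_3\leftarrow y_3+b(y_2+|y_2|)/2.$$

After the last summand, set $y_1\leftarrow y_3$. Each assignment is a layer of rank two. Hence $f_j$ needs $O(k_j)$ parameters, which proves the upper bound.

*Lower bound.* Write $k=k_j$, and let $J$ be half the number of primes in $(4^k,4^{k+1})$, rounded down. Chebyshev's estimate gives $J\ge c_14^k/k$. Hence $(J+1)^{2^k}<2^J$ for large $j$. For the remaining $j$, take $M_j=4$.

The products of the square roots of distinct primes are linearly independent over $\mathbb Q$ [21]. Lemma 3.1 therefore applies to any $J$ of the points $\xi_a$ with $a$ prime. There are finitely many such choices. If $M_j$ is large enough, every $g\in\Sigma^{\rm ReLU}_{2^k}$ thus has breakpoints in fewer than $J$ of the prime intervals $I_a$. It is affine on at least $J$ of them.

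Now rescale $I_a$ to $[0,1]$. Since $f_{j-1}$ is a fixed continuous function,

$$\frac{f_j-f_{j-1}(\xi_a)}{\varepsilon_jM_j^{1/\tau}}$$

converges uniformly to the hat function $1-|2t-1|$ as $M_j\to\infty$. The hat function has positive $L^1$ distance from the affine functions. For large $M_j$, every affine $g$ therefore satisfies

$$\|f_j-g\|_{L^\tau(I_a)}\ge c_2\varepsilon_j(M_j|I_a|)^{1/\tau},$$

with an absolute constant $c_2>0$. Combining $J$ intervals gives, for large $j$,

$$E(f,\Sigma^{\rm ReLU}_{2^{k_j}})\ge c_2\varepsilon_j(J4^{-k}/2)^{1/\tau}-8\varepsilon_j^2\ge c_3\varepsilon_j/k_j.$$

Given a large $n$, choose $j$ with $\log_2n\le k_j<4\log_2n$. The claim follows. ∎

**Remark 3.3.** The example uses very narrow spikes and large parameters, both of which the definition of these spaces allows. It does not decide the corresponding question for the basis $\{1,t\}$.

## 4 Identifiability

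From now on $p=d$, $\Phi=\{1,t,\dots,t^q\}$ with $q\ge1$, and

$$d\ge3,\qquad 2\le r\le(q+1)^m-m-1,\qquad m=\lfloor d/2\rfloor.\tag{3}$$

Beyond this upper bound on $r$, a full tensor already has size polynomial in $d,q,r$.

### 4.1 Nondegenerate layers

For a layer $F$, let $c_j$ be the coefficient of $(y_1\cdots y_d)^q$ in $F^{(j)}$. If $c_j\ne0$, define the reversed polynomial

$$Q_j(u)=c_j^{-1}(u_1\cdots u_d)^qF^{(j)}(1/u),\qquad Q_j(0)=1.$$

For the layer $F_\ell$ we write $c_{\ell,j}$ and $Q_{\ell,j}$. Put $\Delta=q(d-1)$ and $\mathbb G=\{1,\dots,q+1\}$. We fix three sets of auxiliary data, always taking the lexicographically first choice.

- *Planes.* The plane $E_i\subset\{u_i=0\}$ is spanned by $e_{i+1}$ and $\mathbf 1-e_i-e_{i+1}$, with indices modulo $d$.

- *Functionals.* Split $y=(y',y'')$ after coordinate $m$. By (3), we can choose $r$ points $z\in\mathbb G^m$ other than $\mathbf 1,\mathbf 1+e_1,\dots,\mathbf 1+e_m$. They define functionals $\lambda_1,\dots,\lambda_r$ on functions of $y'$ by
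$$\varphi\mapsto\varphi(z)-\varphi(\mathbf 1)-\sum_i(z_i-1)\bigl(\varphi(\mathbf 1+e_i)-\varphi(\mathbf 1)\bigr).$$
Define $\mu_1,\dots,\mu_r$ in the same way for $y''$. All these functionals annihilate affine functions.

- *Crosses.* For $1\le i<d$, let $r_i=\min\{r,d(q+1)^i,(q+1)^{d-i}\}$. Choose sets $I_i\subset\{1,\dots,d\}\times\mathbb G^i$ and $J_i\subset\mathbb G^{d-i}$ of size $r_i$. Let $\psi(I_i,J_i)$ be the corresponding matrix of values $\psi^{(j)}(y)$. Do the same for the scalar function $\psi^{(1)}$, omitting the output index and the factor $d$.

**Definition 4.1.** A layer is *nondegenerate* if the following hold.

- (N1) All $c_j$ are nonzero, and $\det DF(0)\neq0$.
- (N2) For each $i$, the numbers $\partial_iQ_1(0),\dots,\partial_iQ_d(0)$ are distinct.
- (N3) Each $Q_j|_{E_i}$ has total degree $\Delta$ and is irreducible over $\mathbb C$.
- (N4) Each matrix $\bigl((\lambda_a\otimes\mu_b)\psi^{(j)}\bigr)_{a,b}$ is invertible.
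- (N5) The cross matrices of $\psi$ and of $\psi^{(1)}$ are invertible.

**Lemma 4.2.** *The parameters of degenerate layers lie in the zero set of a nonzero polynomial of degree $(dqr)^{O(1)}$.*

*Proof.* After clearing denominators, each condition other than (N3) says that a polynomial of such a degree does not vanish. For (N3) we use Ruppert's theorem [20]. It provides forms of degree $\Delta^2-1$ in the coefficients of a bivariate polynomial of degree at most $\Delta$. They all vanish exactly when that polynomial is reducible over $\mathbb C$ or has smaller degree. We apply them to $c_jQ_j|_{E_i}$.

It now suffices to give one example for each individual condition, and to multiply the resulting polynomials. Write $Y=(y_1\cdots y_d)^q$.

- For (N1), use $\psi=Y\mathbf 1$ and $\psi=0$.
- For (N2), use $\psi^{(j)}=Y(1+j/y_i)$. The identity contributes to $Q_j$ only in degree $qd-1\ge2$, so $\partial_iQ_j(0)=j$.
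- For (N3), use $\psi^{(j)}=Y(1+1/y_{i+1})+y_i^q$. In the given coordinates on $E_i$,
$$Q_j=1+z_1+\epsilon z_1^qz_2^{q(d-2)},\qquad\epsilon\in\{1,2\}.$$
This polynomial is primitive in $z_2$, and is irreducible by Eisenstein's criterion at $1+z_1$.
- For (N4) and (N5), a sum of at most $r$ tensor product Lagrange polynomials on $\mathbb G^d$ makes the matrix in question the identity.

Every example is a sum of at most $r$ product terms, so it has the form (1). ∎

### 4.2 Behaviour at infinity

For $0\le k<L$, set

$$H_k=F_k\circ\dots\circ F_1,\qquad g_k=e_1^\top F_L\circ\dots\circ F_{k+1},\qquad N_k=q(qd)^{L-1-k}.$$

Here $H_0=\mathrm{Id}$, and we also set $N_L=1$. Thus $f=g_k\circ H_k$. Suppose that $K\ge1$ satisfies

$$\|F_\ell^{(j)}\|_1\le K,\qquad|c_{\ell,j}|\ge1/K\tag{4}$$

for all components occurring in (2). The norm $\|\cdot\|_1$ is the absolute sum of the monomial coefficients. Let $R=2K^2$ and $\mathbb D=\{u\in\mathbb C^d:\|u\|<1/R\}$.

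**Lemma 4.3 (Expansion at infinity).** *Assume (4).*

*(a) If $\ell<L$ and $\min_i|y_i|>R$, then $\min_j|F_\ell^{(j)}(y)|\ge\min_i|y_i|$.*

*(b) There are holomorphic functions $\Gamma_k$ on $\mathbb D$, with $|\Gamma_k|\le LdN_{k+1}(1+\log K)$, such that*

$$\Gamma_k(u)=\log|g_k(1/u)|+N_k\sum_i\log|u_i|\tag{5}$$

*for real $u\in\mathbb D$ with nonzero coordinates.*

*(c) Let $\Pi_k=\exp\bigl((\Gamma_k-\Gamma_k(0))/N_{k+1}\bigr)$. Then $\Pi_{L-1}=Q_{L,1}$, and for $k<L-1$,*

$$\Pi_k\equiv\prod_{j=1}^dQ_{k+1,j}\pmod{(u_1\cdots u_d)^q}\tag{6}$$

*as power series.*

*Proof.* On $\mathbb D$ we have $|Q_{\ell,j}-1|\le K^2\|u\|\le\frac12$. Hence $\log Q_{\ell,j}$ is holomorphic and bounded by one. In reciprocal coordinates, a hidden layer is the map $v_\ell(u)=1/F_\ell(1/u)$, where

$$v_\ell^{(j)}(u)=\frac{(u_1\cdots u_d)^q}{c_{\ell,j}Q_{\ell,j}(u)}.$$

It is holomorphic on $\mathbb D$, and $\|v_\ell(u)\|\le2K\|u\|^2\le\|u\|$. This proves (a).

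Define $\Gamma_{L-1}=\log|c_{L,1}|+\log Q_{L,1}$ and, recursively,

$$\Gamma_k=\Gamma_{k+1}\circ v_{k+1}+N_{k+1}\sum_j\bigl(\log|c_{k+1,j}|+\log Q_{k+1,j}\bigr).$$

Part (b) follows by downward induction, using $N_k=qdN_{k+1}$ for $k<L-1$. Finally, $\Gamma_{k+1}\circ v_{k+1}-\Gamma_{k+1}(0)$ is divisible by $(u_1\cdots u_d)^q$, because every component of $v_{k+1}$ is. This gives (c). ∎

### 4.3 Reconstruction of a layer

The product in (6) has exponentially many coefficients, so we use only restrictions to four variables. Choose $i$ and a vector $w$ with $w_i=0$ and other entries in $\{0,1,\frac12,\dots,\frac1{q+1}\}$. Set

$$\iota(z_0,z_1,z_2,z_3)=z_0e_i+z_1e_{i+1}+z_2(\mathbf 1-e_i-e_{i+1})+z_3w.$$

The corresponding *slice* of a power series $\Pi$ is $\Pi\circ\iota$ modulo $z_0^q$. Since the $i$-th coordinate of $\iota$ is $z_0$, the two sides of (6) have the same slices.

**Proposition 4.4.** *Let $F=\mathrm{Id}+\psi$ be nondegenerate.*

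*(a) Among layers of the same format with all $c_j\ne0$, only $F$ produces the same slices of $\prod_jQ_j$.*

*(b) If its parameters are rational, cores for $\psi$ can be computed from polynomially many of these slices. The computation is deterministic and takes time polynomial in $d,q,r$ and the total bit length of the parameters. Likewise, cores for $\psi^{(1)}$ can be computed from slices of $Q_1$.*

*Proof.* Write $Q_j\circ\iota=\sum_{e=0}^qz_0^eS_{j,e}(z_1,z_2,z_3)$. Every $S_{j,e}$ has degree at most $\Delta$.

*Step 1: factorization.* By (N3), $S_{j,0}$ restricts at $z_3=0$ to an irreducible polynomial of degree $\Delta$. It is therefore itself irreducible of degree $\Delta$. Also $S_{j,0}(0)=1$, and these polynomials are distinct by (N2). We obtain them by factoring the slice at $z_0=0$. Rational polynomials in a fixed number of variables can be factored in deterministic polynomial time [19].

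For fixed $i$, the value $\partial_{z_1}S_{j,0}(0)=\partial_{i+1}Q_j(0)$ labels the factors consistently for all $w$. For two indices $i,i'$, choose $a\notin\{i,i'\}$ and take $w=e_a$. Both slices then reveal $\partial_aQ_j(0)$, which matches their labels by (N2). The factors are now labelled up to one common unknown permutation.

*Step 2: lifting.* Step 1 with an index $i'\ne i$ and $w=e_i$ gives $Q_j(te_i)$, and hence all the values $S_{j,e}(0)$.

Let $1\le e<q$, and suppose that the lower orders are known. The coefficient of $z_0^e$ in the slice determines

$$\sum_jS_{j,e}\prod_{l\ne j}S_{l,0}.$$

With the degree bounds and the values at zero, this is a linear system of polynomial size for the $S_{j,e}$. If $(\delta_j)$ is the difference of two solutions, then $S_{j,0}$ divides $\delta_j$. The degree bound makes $\delta_j$ a constant multiple of $S_{j,0}$, and $\delta_j(0)=0$ forces $\delta_j=0$. The solution is therefore unique.

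*Step 3: evaluation.* For $y\in\mathbb G^d$, take $w_l=1/y_l$ for $l\ne i$. Then

$$F^{(j)}(y)/c_j=\Bigl(\prod_{l\ne i}y_l^q\Bigr)\sum_{e=0}^qy_i^{q-e}S_{j,e}(0,0,1).$$

Only the term $e=q$ is unknown, and it does not depend on $y_i$. Changing one coordinate at a time, we can thus evaluate

$$G_j(y)=\frac{F^{(j)}(y)-F^{(j)}(\mathbf 1)}{c_j}=\frac{\psi^{(j)}(y)}{c_j}+\frac{y_j-F^{(j)}(\mathbf 1)}{c_j}.$$

*Step 4: removing the identity.* Write $\psi^{(j)}/c_j=\alpha(y')^\top\beta(y'')$ with vectors of length $r$. Let $V$ have rows $\lambda_a\alpha^\top$, and let $W$ have columns $\mu_b\beta$. The functionals annihilate the affine part of $G_j$. Applying them to $G_j$ in $y''$, in $y'$, or in both gives

$$\alpha(y')^\top W,\qquad V\beta(y''),\qquad VW.$$

By (N4), $VW$ is invertible. We can therefore compute

$$\bigl(\alpha(y')^\top W\bigr)(VW)^{-1}\bigl(V\beta(y'')\bigr)=\psi^{(j)}(y)/c_j.$$

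Subtracting this from $G_j$ leaves an affine function with gradient $e_j/c_j$. This reveals both the true index $j$ and the scale $c_j$. We can now evaluate $\psi$ anywhere on $\mathbb G^d$, which determines it.

*Step 5: cores.* By (N5), the TT ranks of $\psi$ are exactly $r_i$. The cross formula [7] reads

$$\psi(y)=\psi(\cdot,y_1,J_1)\,\psi(I_1,J_1)^{-1}\,\psi(I_1,y_2,J_2)\cdots\psi(I_{d-1},J_{d-1})^{-1}\,\psi(I_{d-1},y_d).$$

Indeed, in a minimal TT representation each cross matrix is a product of two invertible square matrices, and these cancel in the formula. Interpolation on $\mathbb G$ gives the cores. For $\psi^{(1)}$, the slices give the $S_{1,e}$ directly and we start at Step 3. This proves (b).

For (a), note that Steps 1–4 are valid over $\mathbb R$. Suppose that $F'$ has the same slices. Its $d$ polynomials $S'_{j,0}$ have degree at most $\Delta$, value one at zero, and product $\prod_jS_{j,0}$. By unique factorization, they are a permutation of the $S_{j,0}$. Hence $F'$ satisfies (N2) and (N3), and Steps 1–3 give the same functions $G_j$ up to order. The matrix $VW$ depends only on $G_j$, so Step 4 also applies to $F'$ and gives $\psi'=\psi$. ∎

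**Theorem 4.5 (Identifiability).** *Assume $p=d$, the basis $\{1,\dots,t^q\}$ and (3). Let all layers of $f$ be nondegenerate, which holds outside a proper algebraic set of parameters. If a CTT $f'$ with the same $d,q,r,L$ equals $f$, then $\psi'_\ell=\psi_\ell$ for $\ell<L$, and the first components of $\psi'_L$ and $\psi_L$ agree.*

*Proof.* The polynomial $g_k$ has degree at most $N_k$ in each variable. The coefficient $C_k$ of $(y_1\cdots y_d)^{N_k}$ satisfies

$$C_{L-1}=c_{L,1},\qquad C_k=C_{k+1}\prod_jc_{k+1,j}^{N_{k+1}}.$$

Since $C'_0=C_0\ne0$, all leading coefficients occurring in $f'$ are nonzero. Lemma 4.3 thus applies to both CTTs with a common $K$.

Suppose that $g'_k=g_k$ and $k<L-1$. Then $\Pi'_k=\Pi_k$, so Proposition 4.4(a) gives $F'_{k+1}=F_{k+1}$. By (N1), the image of this layer has nonempty interior. Hence $g'_{k+1}=g_{k+1}$, and induction completes the proof. ∎

**Remark 4.6.** Low rank is essential here. With full tensors, a coordinatewise affine bijection and its inverse can be inserted between two layers without changing $f$.

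## 5 Learning

To make Theorem 4.5 effective, we must evaluate $\Gamma_k$ through the known map $H_k$. At a large input, $H_k$ is doubly exponentially large, and inverting it there is too costly. We instead find an input whose hidden states stay singly exponential and whose $k$-th state lies in the region of Lemma 4.3. One such input suffices, by analytic continuation.

### 5.1 The smoothed model

Let $s\ge\max(d,q+1,r,L)$ and $B\ge s$ be integers. The parameters are *$(s,B)$-smoothed* if they are independent and each is uniform on $I\cap2^{-B}\mathbb Z$, for some closed interval $I\subset[-2^s,2^s]$ of length at least $2^{-s}$. The intervals may differ and are unknown to the algorithm. Their centres may form a degenerate CTT.

We use the stability condition

$$\|H_\ell(0)\|\le2^s\qquad(\ell<L).\tag{7}$$

It holds, for example, under the Euler scaling $\|\psi_\ell(y)\|\le1/L$ on $[-1,1]^d$.

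A *query* specifies $x\in\mathbb Q^d$ and a precision $\nu$. If $f(x)\ne0$, it returns a multiple of $2^{-\nu}$ within $2^{-\nu}$ of $\log|f(x)|$. A floating-point value with $\nu+O(1)$ correct bits provides this information. Running time counts bit operations, including writing the queries and reading the answers.

We call a positive number *moderate* if it lies between $2^{-s^a}$ and $2^{s^a}$ for an absolute constant $a$. All moderate bounds below can be fixed in advance, independently of $B$.

**Lemma 5.1.** *Let $P$ be a real polynomial in $n$ smoothed parameters $\theta$, of degree at most $e$ in each. For $\|\theta^*\|\le2^s$ and $2^{-B}\le\eta\le1$,*

$$\Pr\bigl[|P(\theta)|<(2^{-s-2}\eta)^{ne}|P(\theta^*)|\bigr]\le2^{s+2}ne\eta.$$

*Proof.* We may assume $P(\theta^*)\neq0$. Replace the coordinates of $\theta^*$ by those of $\theta$ one at a time, and factor the resulting univariate polynomial at each step. For a complex root $z$, the probability of $|\theta_i-z|<\eta$ is at most $3\cdot2^s\eta$. Otherwise,

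$$|\theta_i^*-z|\le|\theta_i-z|+2^{s+1}\le2^{s+2}\eta^{-1}|\theta_i-z|.$$

Multiply these inequalities and take a union bound over at most $ne$ roots. ∎

Write $y_\ell(t)=H_\ell(t\mathbf 1)$. Under (4), the number $\Lambda=qdK(2T)^{qd}$ is a Lipschitz constant for every hidden layer on $\{\|y\|\le2T\}$, for any $T\ge1$.

**Lemma 5.2.** *There are an absolute constant $C$ and moderate powers of two $K,T,h,\kappa$, with $T>2^s$ and $h\Lambda^L\le1$, such that the following hold with probability at least $1-2^{-s}$ whenever $B\ge s^C$.*

*(i) All layers are nondegenerate, and (4) holds.*

*(ii) Let $0\le\ell<L-1$ and $t\in\mathbb R$. If a nonconstant coordinate of $y_\ell$ has modulus $T$ at $t$, then every coordinate of $y_{\ell+1}(t)$ has modulus at least $32R$.*

*(iii) For $t\in h\mathbb Z\cap[0,T]$, $1\le\ell<L$ and all $j$,*

$$|\det DF_\ell(y_{\ell-1}(t))|\ge\kappa,\qquad\bigl||y_\ell^{(j)}(t)|-T\bigr|\ge\kappa.$$

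*Proof.* We choose the constants in order, allowing failure probability $2^{-s-2}$ for each item.

For (i), nondegeneracy follows from Lemma 4.2 and the Schwartz–Zippel lemma. The coefficient sums are at most $1+r^d((q+1)2^s)^d$. A moderate lower bound for the $|c_{\ell,j}|$ follows from Lemma 5.1, with $\theta^*$ representing $\psi=(y_1\cdots y_d)^q\mathbf 1$. This fixes $K$ and $R$.

For (ii), condition on the first $\ell$ layers. Each coordinate of $y_\ell$ has degree at most $(qd)^\ell$. Hence there are at most $2d(qd)^\ell$ relevant values of $t$, *whatever the value of $T$*. At one of them, let $i$ index a coordinate of $y=y_\ell(t)$ of largest modulus. The reference choice $\psi(z)=2z_i\mathbf 1$ gives $|F^{(j)}(y)|\ge\|y\|\ge T$ for all $j$.

Lemma 5.1 and a union bound now give $|y_{\ell+1}^{(j)}(t)|\ge\gamma T$ at all these points. Here $\gamma$ is moderate and independent of $T$. Choose $T>\max(2^s,32R/\gamma)$, and then choose $h$.

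For (iii), the number of grid points is moderate. Condition on the preceding layers and apply Lemma 5.1 at each grid point. For the determinant, $\psi=0$ gives reference value one. For $y_\ell^{(j)}(t)\mp T$, one of the constant maps $\psi=0$ and $\psi=e_j$ gives modulus at least $\frac12$. This fixes $\kappa$.

Every $\eta$ used above is moderate, so $\eta\ge2^{-B}$ if $C$ is large enough. ∎

### 5.2 Reaching infinity through the known layers

In this subsection we assume (7) and the conclusions of Lemma 5.2. We also assume that rational cores for $\psi_1,\dots,\psi_k$ are known, where $0\le k<L$. Polynomial time refers to $s$, the bit lengths of the data and the requested precision.

**Lemma 5.3 (Steering).** *One can compute in polynomial time a rational point $x^*$, of moderate norm, such that*

$$\|H_\ell(x^*)\|<T\quad(\ell<k),\qquad\min_j|H_k^{(j)}(x^*)|\ge16R,\qquad|\det DH_k(x^*)|\ge\kappa^k.$$

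*Proof.* For $k=0$, take $x^*=16R\mathbf 1$. For $k\ge1$, call $t$ *low* if $\|y_\ell(t)\|<T$ for all $0\le\ell<k$. By (7), zero is low. The point $T$ is not low, since $y_0(T)=T\mathbf 1$.

We can decide in polynomial time whether a grid point is low. Evaluate the layers in order, round after each one, and stop at the first state of norm at least $T$. Until then, errors grow by at most $\Lambda$ per layer. Polynomially many bits keep them below $\kappa$, so all comparisons are correct by (iii).

Bisection finds a low grid point $t_-$ such that $t_-+h$ is not low. By continuity, some $t^*\in(t_-,t_-+h]$ satisfies $\max_{\ell<k}\|y_\ell(t^*)\|=T$. A coordinate attaining this maximum is nonconstant, since zero is low. By (ii) and Lemma 4.3(a), every coordinate of $y_k(t^*)$ has modulus at least $32R$.

Finally, $\|y_k(t_-)-y_k(t^*)\|\le\Lambda^kh\le1$. Thus $x^*=t_-\mathbf 1$ has the first two properties. The third follows from (iii). ∎

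**Lemma 5.4 (Continuation).** *Using queries to $f$, any slice of $\Pi_k$ can be computed exactly in time polynomial in $s$, $B$ and the bit length of the known cores.*

*Proof.* *Step 1: values on a small ball.* If $\|x-x^*\|\le h$, the states $H_\ell(x)$ with $\ell<k$ have norm at most $2T$. The chain rule gives moderate upper bounds for $H_k$ and its first two derivatives on this ball. Lemma 5.3 and Cramer's rule give one for $DH_k(x^*)^{-1}$.

We can therefore compute a rational approximation $Z$ of this inverse such that $\|I-Z\,DH_k(x)\|\le\frac12$ on a ball of moderate radius $\rho_0$ around $x^*$. Suppose that

$$\|y-H_k(x^*)\|\le\min\{1,\rho_0/(4\|Z\|)\}.$$

Then $x\mapsto x-Z(H_k(x)-y)$ contracts that ball into the concentric ball of radius $3\rho_0/4$. Iterating with rounding gives, in polynomial time, a rational $x$ with $\|H_k(x)-y\|\le2^{-\nu}$.

A query at $x$ approximates $\log|g_k(H_k(x))|$. By (5) and Cauchy's estimate, $\log|g_k|$ has a moderate Lipschitz bound near $H_k(x^*)$. So we can evaluate $\log|g_k(y)|$ to any requested precision.

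The coordinates of $H_k(x^*)$ have moderate modulus. By (5), we can therefore evaluate $\Gamma_k$ on a real ball of moderate radius $\rho\le1$. Its centre $u^*$ is a rational approximation of $1/H_k(x^*)$ and satisfies $\|u^*\|\le1/(8R)$.

*Step 2: values near zero.* Let $u$ be rational with $\|u\|\le1/(8R)$. The function

$$\phi(z)=\Gamma_k\bigl(u^*+z(u-u^*)\bigr)$$

is holomorphic near $\{|z|\le3\}$ and has a moderate bound there. Interpolate it at the nodes $0,\delta,\dots,(n-1)\delta$, where $\delta=\rho/(2n)$. Step 1 supplies the values at these nodes.

Hermite's integral formula on $|z|=3$ bounds the interpolation error at $z=1$ by

$$\tfrac32(2/5)^n\sup_{|z|=3}|\phi(z)|.$$

Errors in the data are amplified by at most $n\delta^{-n}$. Thus $n=\nu+s^{O(1)}$ nodes, each evaluated to polynomially many bits, give $\Gamma_k(u)$ within $2^{-\nu}$. This includes $u=0$. By Lemma 4.3(b), $\Pi_k$ has a moderate bound on $\mathbb D$, so we can evaluate it as well.

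*Step 3: exact coefficients.* By Lemma 4.3(c), a slice is a polynomial in four variables of degree at most $qd^2$. Its coefficients are Taylor coefficients of $\Pi_k\circ\iota$. This function is holomorphic, with a moderate bound, on the polydisc of radius $1/(32R)$.

Each coefficient is approximated by a forward divided difference with polynomially many nodes. By Cauchy's estimate, the error for a small step $\delta'$ is at most a moderate multiple of $\delta'$. Step 2 therefore gives every coefficient to any requested precision in polynomial time.

These coefficients are rational. By the definition of $Q_{k+1,j}$, their denominators are at most a known number $M=2^{(s+B)^{O(1)}}$. An approximation with error less than $1/(2M^2)$ determines each of them by continued fractions. ∎

### 5.3 Exact recovery

**Algorithm 1 (Layerwise recovery).** The inputs are $d,q,r,L,s,B$ and query access to $f$. For $k=0,\dots,L-1$:

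1. Find $x^*$ from the known layers, using Lemma 5.3.
2. Compute the required slices of $\Pi_k$, using Lemma 5.4.
3. Compute cores for $\psi_{k+1}$, or for $\psi_L^{(1)}$ in the last round, using Proposition 4.4.

**Theorem 5.5 (Recovery in polynomial time).** *Assume $p=d$, the basis $\{1,\dots,t^q\}$ and (3). Let the parameters of $f$ be $(s,B)$-smoothed with $B\ge s^C$, where $C$ is an absolute constant. Outside an event of probability at most $2^{-s}$, the following holds. If $f$ satisfies (7), Algorithm 1 returns exact rational TT representations of*

$$\psi_1,\dots,\psi_{L-1},\psi_L^{(1)}.$$

*The algorithm is deterministic and uses $(s+B)^{O(1)}$ queries and bit operations. Its query points are real and have norm at most $2^{s^{O(1)}}$.*

*Proof.* Work on the event of Lemma 5.2. If the first $k$ layers are correct, Lemmas 4.3(c) and 5.4 supply exactly the slices that Proposition 4.4 requires. Correctness follows by induction.

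The cores returned in a round are given by the cross formula in the exact values of that layer on $\mathbb G^d$. Their bit length is therefore $(s+B)^{O(1)}$, regardless of the computations in earlier rounds. So the same polynomial bounds the cost of each of the $L\le s$ rounds. All queries lie near the points $x^*$. ∎

**Remark 5.6 (Scope).** Exact evaluations in $[0,1]^d$ also suffice, at a cost polynomial in $s$, $B$ and $(qd)^L$. Indeed, each query can be simulated by interpolating $f$ on a line through the centre of the cube. This cost is polynomial for every fixed depth. The theorem gives no guarantee under noise of inverse polynomial size. It does not cover lifts with $p>d$ unless the added coordinates can be queried.

### 5.4 Natural gradient descent

For $\ell<L$, let $\mathcal M_\ell$ be the manifold of vector-valued TTs with the ranks $r_i$ of Section 4.1. Let $\mathcal M_L$ be its scalar counterpart [9]. Write $\mathcal M=\prod_\ell\mathcal M_\ell$, and let $P$ send a tuple $\Psi\in\mathcal M$ to its CTT.

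Given sample points $x^1,\dots,x^n$, consider the following tangent-space form of [1, Algorithm 3]. All layers are updated simultaneously, using a smooth retraction $\mathcal R$:

$$w_\ell=\operatorname*{arg\,min}_{w\in T_{\psi_\ell}\mathcal M_\ell}\sum_{i=1}^n\bigl|\bigl(D_\ell P(\Psi)w-P(\Psi)+f\bigr)(x^i)\bigr|^2,\qquad\psi_\ell\leftarrow\mathcal R_{\psi_\ell}(-\alpha w_\ell).\tag{8}$$

**Corollary 5.7.** *In the format of Theorem 4.5, $DP(\Psi^*)$ is injective for almost every $\Psi^*\in\mathcal M$. In particular, $\dim P(\mathcal M)=\sum_\ell\dim\mathcal M_\ell$.*

*For such a point, let $f=P(\Psi^*)$, and draw $n\ge\dim\mathcal M$ independent samples from a distribution with a density. Almost surely, for every $0<\alpha<2/L$, iteration (8) converges linearly to $\Psi^*$ from all sufficiently close starting points.*

*Proof.* By Lemma 4.2 and Theorem 4.5, the points whose fibre under $P$ is a singleton are dense in $\mathcal M$. If $DP$ failed to be injective on an open set, the constant rank theorem would give an open set of points with nontrivial fibres. The exceptional set is therefore an analytic subset with empty interior, and it has measure zero.

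The image of $DP(\Psi^*)$ is a space of polynomials of dimension $\dim\mathcal M$. Evaluation at the samples is almost surely injective on this space. Hence the full empirical Gram matrix $\mathcal G$ is positive definite. Its block diagonal $\mathcal D$ satisfies $\mathcal G\preceq L\mathcal D$ by the Cauchy–Schwarz inequality.

The map (8) is thus smooth near its fixed point $\Psi^*$, where its derivative is $I-\alpha\mathcal D^{-1}\mathcal G$. The eigenvalues of $\mathcal D^{-1}\mathcal G$ lie in $(0,L]$. The derivative therefore has spectral radius less than one, which gives local linear convergence. ∎
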